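# Exact control conditions for a self-adaptive extragradient method in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive Halpern extragradient method of Aremu, Jolaoso and Oyewole in Hadamard spaces. The bifunction is pseudomonotone and of Lipschitz type, with the usual convexity and semicontinuity properties. The mapping is multivalued, nonexpansive and demiclosed, and satisfies the endpoint condition. We determine all anchoring sequences $(\alpha_n)\subset[0,1)$ and averaging sequences $(\beta_n)\subset[0,1]$ for which the method converges strongly to the nearest common solution, for every such problem having a common solution. The criterion is explicit, and it is strictly stronger than the criterion for the fixed-point problem alone. For single-valued mappings we obtain an exact criterion in terms of exponential sums, assuming $\liminf\beta_n>0$ and a density condition on $(\alpha_n)$. An isometry of a two-dimensional Hadamard space shows that the density condition cannot be omitted.

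**MSC:** 47J25; 47H09; 65K15; 90C33

**Keywords:** Extragradient method; Equilibrium problems; Multivalued mappings; Halpern iteration; Hadamard spaces

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$. The equilibrium problem [4] for a bifunction $f$ asks for $q\in C$ such that
$$f(q,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Write $\mathrm{EP}(f,C)$ for its solution set and $F(T)=\{x:x\in Tx\}$ for the fixed-point set of a multivalued mapping $T$. We wish to approximate the point of $\Gamma=\mathrm{EP}(f,C)\cap F(T)$ nearest to a given anchor $u$.

The extragradient method for pseudomonotone bifunctions [22] was carried over to Hadamard spaces by Khatibzadeh and Mohebbi [15] and, with a linesearch, by Iusem and Mohebbi [13]. See [10] for adaptive steps on Hadamard manifolds and [6] for recent work on strongly quasiconvex bifunctions. Aremu, Jolaoso and Oyewole [1] compute a self-adaptive extragradient point $w_n$ from $x_n$ and put
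$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)[\beta_nh_n\oplus(1-\beta_n)w_n],\qquad h_n\in Tw_n.\tag{1.2}$$
Their Theorem 3.5 asserts strong convergence when
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\liminf(1-\alpha_n)\beta_n>0.\tag{1.3}$$
Its proof divides by $1-\beta_n$ and uses demiclosedness of $T$, so it also needs $\limsup\beta_n<1$ and a demiclosed mapping. Examples 4.1 and 4.2 show that neither hypothesis can simply be dropped.

The question of which control sequences are allowed goes back to Halpern [12]. For single-valued $T$, $f=0$ and $\beta_n=1$, he showed that the first two conditions in (1.3) are necessary. Wittmann [24] and Xu [25] obtained convergence by adding $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$, and Saejung [18] did so in Hadamard spaces. Suzuki strengthened the necessary conditions [21]. He also showed that Halpern's two conditions suffice for constant $\beta_n\in(0,1)$ [20]. Kanzow and Shehu [14] allow variable $\beta_n$ bounded away from $0$ and $1$. Related schemes and quantitative results appear in [7, 8].

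We replace (1.3) by conditions that are both necessary and sufficient. Our contributions are as follows.

(i) Under assumptions (A1)–(A5) below, Theorem 3.7 characterizes all pairs $(\alpha_n),(\beta_n)$ for which (1.2) always converges to $P_\Gamma u$. No restriction is placed on $(\beta_n)$, which may tend to $0$, tend to $1$, or oscillate between them.

(ii) The equilibrium problem changes the answer. Some parameters solve every fixed-point problem in this class but fail once a bifunction is present (Example 4.3).

(iii) For single-valued $T$, Theorem 3.10 gives an exact criterion under $\liminf\beta_n>0$ and a density condition. It allows $\beta_n=1$ and covers the conditions of Wittmann and Xu. Example 4.5 shows that the density condition cannot be omitted in Hadamard spaces.

## 2 Preliminaries

A Hadamard space is a complete geodesic space in which
$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$
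The asymptotic centre of a bounded sequence $(x_n)$ is the unique minimizer of $\limsup d(x_n,\cdot)$. The sequence $\Delta$-converges to $z$ if $z$ is the asymptotic centre of every subsequence. In Hilbert spaces this is weak convergence. We write $CB(X)$ for the nonempty closed bounded subsets of $X$, with the Hausdorff metric $H$, and $P_K$ for the metric projection onto a closed convex set $K$.

**Lemma 2.1** ([2, Chapter 3]). *Every bounded sequence has a $\Delta$-convergent subsequence. A closed convex set contains the asymptotic centres of its bounded sequences. If $(x_n)$ $\Delta$-converges to $z$, then $d(v,z)\le\liminf d(v,x_n)$ for all $v$.*

**Lemma 2.2** ([2, Chapter 2]). *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, $x\in X$ and $\lambda>0$. Then $h+d^2(x,\cdot)/(2\lambda)$ has a unique minimizer $y\in C$, and*
$$2\lambda(h(y)-h(v))\le d^2(x,v)-d^2(x,y)-d^2(y,v)\qquad(v\in C).$$

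**Lemma 2.3** ([19]). *Let $\pi$ be a Borel probability measure on $X$ concentrated on a bounded separable set. The function $v\mapsto\int d^2(v,\cdot)\,d\pi$ has a unique minimizer $q$, called the barycentre. It lies in every closed convex set of full measure, and $\int d^2(v,\cdot)\,d\pi\ge d^2(v,q)$ for all $v$.*

**Lemma 2.4.** *Let $T$ be a nonexpansive self-map of a complete separable metric space, let $\pi$ be a $T$-invariant Borel probability measure, and let $v\in\operatorname{supp}\pi$. The closure $K$ of the orbit of $v$ lies in $\operatorname{supp}\pi$. It is a compact abelian group with identity $v$, on which $T$ acts by translation.*

*Proof.* This is classical. We have $\pi(B(T^kv,\varepsilon))\ge\pi(B(v,\varepsilon))>0$, so $K\subset\operatorname{supp}\pi$ and $K$ is totally bounded. Recurrent points are dense in the support by Poincaré's theorem, and they form a closed set because $T$ is nonexpansive. Thus $v$ is recurrent and $TK=K$. A nonexpansive surjection of a compact metric space is an isometry. An isometry of a compact space with a dense orbit is a group translation [23, Chapter 5]. ∎

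We make the following assumptions on $f:X\times C\to\mathbb R$ and $T:X\to CB(X)$. Data defined only on $C$ are covered by taking $X=C$.

* **(A1)** $f(x,\cdot)$ is convex and lower semicontinuous for $x\in X$, and $f(x,x)=0$ for $x\in C$.
* **(A2)** $f(\cdot,y)$ is $\Delta$-upper semicontinuous on $C$ for $y\in C$.
* **(A3)** For some $c_1,c_2>0$ and all $x\in X$, $y,z\in C$, we have $f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z)$.
* **(A4)** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
* **(A5)** $H(Tx,Ty)\le d(x,y)$ for all $x,y$, and $Tq=\{q\}$ for $q\in F(T)$. Moreover $T$ is demiclosed: if $(x_n)$ $\Delta$-converges to $z$ and $\operatorname{dist}(x_n,Tx_n)\to0$, then $z\in F(T)$.

**Lemma 2.5.** *Under (A1)–(A5), the sets $\mathrm{EP}(f,C)$ and $F(T)$ are closed and convex.*

*Proof.* By (A4), $\mathrm{EP}(f,C)$ lies in the closed convex set of $q\in C$ with $f(\cdot,q)\le0$ on $C$. Conversely, take such a $q$ and put $y_t=ty\oplus(1-t)q$. Then $0=f(y_t,y_t)\le tf(y_t,y)$, and (A2) gives $f(q,y)\ge0$.

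If $q\in F(T)$ and $h\in Tz$, then $d(h,q)\le d(z,q)$. This forces $h=z$ when $z$ is a limit of fixed points or lies on a geodesic between two of them. ∎

## 3 Main results

Throughout, (A1)–(A5) hold, $\Gamma\ne\emptyset$, $\alpha_n\in[0,1)$ and $\beta_n\in[0,1]$.

**Algorithm 3.1.** Choose $u,x_0\in X$, $\lambda_0>0$ and $\mu\in(0,1)$.

*Step 1.* Compute $y_n=\arg\min_{y\in C}\{f(x_n,y)+d^2(x_n,y)/(2\lambda_n)\}$.

*Step 2.* Compute $w_n=\arg\min_{y\in C}\{f(y_n,y)+d^2(x_n,y)/(2\lambda_n)\}$.

*Step 3.* Choose $h_n\in Tw_n$. Put $s_n=\beta_nh_n\oplus(1-\beta_n)w_n$ and $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)s_n$.

*Step 4.* Put $r_n^2=d^2(x_n,y_n)+d^2(y_n,w_n)$ and $Q_n=f(x_n,w_n)-f(x_n,y_n)-f(y_n,w_n)$. Set $\lambda_{n+1}=\min\{\lambda_n,\mu r_n^2/(2Q_n)\}$ if $Q_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

This is the algorithm of [1] with two corrections. We do not stop when $x_n=y_n$, since this says nothing about $T$. The last case of Step 4 has $\lambda_n$ in place of $\lambda_0$, as the monotonicity used in [1, Lemma 3.2] requires.

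Put $\gamma_n=\beta_n(1-\beta_n)$, so that $\min\{\beta_n,1-\beta_n\}\le2\gamma_n$. We write $\alpha(I)=\sum_{n\in I}\alpha_n$ and $\alpha[m,n]=\sum_{k=m}^n\alpha_k$, and similarly for other sequences. Intervals of indices are finite intervals of integers.

**Definition 3.2.** A *window* is a sequence of intervals $(I_j)$ with $\min I_j\to\infty$ and $\sup_j\alpha(I_j)<\infty$. A set $E\subset\mathbb N$ is *negligible* if $\alpha(E\cap I_j)\to0$ for every window.

An index $n$ is *full* if $\beta_n>1/2$. A *visit* is a triple $l\le m<n$ such that $n$ is full and no index strictly between $l$ and $n$ is full. Its gain and cost are
$$\mathrm{gain}=\alpha[m,n-1],\qquad\mathrm{cost}=\gamma[l,n]+\frac{1-\beta_l}{m-l+1}.$$
For $c>0$, let $E_c$ be the union of the intervals $[m,n-1]$ over all visits with $\mathrm{gain}>c\cdot\mathrm{cost}$.

For $\alpha_n=1/(n+2)$, the negligible sets are the sets of natural density zero. A visit describes an excursion of the iterates towards $u$: they approach during $[l,m]$, collect the anchor steps in $[m,n-1]$, and leave at step $n$. Our conditions are:

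* **(C1)** $\sum\alpha_n=\infty$.
* **(C2)** $\alpha(I_j)\to0$ for every window with $\sup_j\gamma(I_j)<\infty$.
* **(C3)** $E_c$ is negligible for every $c>0$.

One-point intervals show that (C2) implies $\alpha_n\to0$. From now on,
$$p=P_\Gamma u,\quad e_n=d(w_n,h_n),\quad a_n=d^2(x_n,p),\quad b_n=d^2(u,p)-d^2(u,x_{n+1}).$$
The letter $M$ denotes constants independent of the running indices.

**Lemma 3.3.** *Suppose $\alpha_n\to0$. The iterates are bounded. After finitely many indices are discarded,*
$$d(w_n,q)\le d(x_n,q)\qquad(q\in\mathrm{EP}(f,C)),\tag{3.1}$$
$$d(x_{n+1},q)\le\alpha_nd(u,q)+(1-\alpha_n)d(x_n,q)\qquad(q\in\Gamma),\tag{3.2}$$
$$d(x_n,w_n)\le2r_n,\qquad d(x_{n+1},w_n)\le\beta_ne_n+M\alpha_n,\tag{3.3}$$
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n,\tag{3.4}$$
$$\sum_{n\in I}(r_n^2+\gamma_ne_n^2)\le M(1+\alpha(I))\quad\text{for every interval }I.\tag{3.5}$$
*If $n_j\to\infty$, $r_{n_j}\to0$ and $(x_{n_j})$ $\Delta$-converges to $z$, then $z\in\mathrm{EP}(f,C)$. If also $e_{n_j}\to0$, then $z\in\Gamma$.*

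*Proof.* The sequence $(\lambda_n)$ is nonincreasing. By (A3) it is bounded below by $\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}$. Also $Q_n\le\mu r_n^2/(2\lambda_{n+1})$.

Apply Lemma 2.2 to Step 1 with test point $w_n$, and to Step 2 with test point $v\in C$. Adding the results gives
$$d^2(w_n,v)\le d^2(x_n,v)-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)r_n^2+2\lambda_nf(y_n,v).\tag{3.6}$$
The bracket is eventually at least $\tau=(1-\mu)/2$. By (A4) this proves (3.1). Since $d(h_n,q)\le d(w_n,q)$ for $q\in\Gamma$, we obtain (3.2), boundedness and (3.3).

Two applications of (2.1), together with $d(u,x_{n+1})=(1-\alpha_n)d(u,s_n)$, give
$$a_{n+1}\le(1-\alpha_n)(a_n-\tau r_n^2-\gamma_ne_n^2)+\alpha_nb_n.$$
This implies (3.4) and, on summation, (3.5).

If $r_{n_j}\to0$, then $(y_{n_j})$ and $(w_{n_j})$ also $\Delta$-converge to $z$. Inequality (3.6) gives $\liminf f(y_{n_j},v)\ge0$. Now apply (A2) and (A5). ∎

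**Lemma 3.4.** *Suppose $\alpha_n\to0$ and (C1) holds. If $\limsup_j\sum_{n\in I_j}\alpha_nb_n\le0$ for every window, then $x_n\to p$.*

*Proof.* Partition $\mathbb N$ into consecutive intervals with $\alpha$-mass in $[1,2)$. Let $[m,n]$ be an initial segment of one of them, and put $\pi_k=\prod_{i=k+1}^n(1-\alpha_i)$. By (3.4),
$$a_{n+1}\le\pi_{m-1}a_m+\sum_{k=m}^n\pi_k\alpha_kb_k.$$
Since $\pi_k$ increases to $1$, the last sum is a convex combination of the sums $\sum_{i=k}^n\alpha_ib_i$. It is therefore at most $o(1)$ as $m\to\infty$. For a whole interval of the partition, $\pi_{m-1}\le e^{-1}$. Hence $a_m\to0$ along the left endpoints, and the same estimate gives $a_n\to0$. ∎

**Lemma 3.5.** *Assume (C2). If $J_j$ are intervals with $\min J_j\to\infty$ and $\gamma(J_j)\le M(1+\alpha(J_j))$, then $\alpha(J_j)\to0$.*

*Proof.* If $\alpha(J_j)\ge1$, split $J_j$ into intervals with $\alpha$-mass in $[1,3)$. One of them has $\gamma$-mass at most $4M$. By (C2), this happens only finitely often. Thus $(J_j)$ is a window with bounded $\gamma$-mass, and (C2) applies again. ∎

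The necessity of (C3) rests on the following problem. Let $(\xi_i)_{i\ge0}$ be the standard basis of $\ell^2$, and write $z^{(i)}$ for coordinates. Let $D\xi_i=\kappa_i\xi_i$, where $\kappa_0=1$, $0<\kappa_i\le1$ and $\kappa_i\to0$. Put
$$X=C=[0,\infty)\times\ell^2,\qquad u=(1,0),\qquad\nu=\mu/6.$$
For $x=(t,z)$ and $x'=(t',z')$, define
$$f(x,x')=\frac{\nu}{\lambda_0}\,g(x)\,(t\|z'\|-t'\|z\|),\qquad g(x)=\frac{\|Dz\|}{\|x\|},\quad g(0)=0.$$
Let $\mathcal V$ consist of all nonexpansive maps $V:X\to X$ such that $V0=0$ and
$$\max\{t,\ \sup_i\kappa_i|z^{(i)}|\}\le2\|x-Vx\|\qquad(x\in X).\tag{3.7}$$
Let $Tx$ be the closure of $\{Vx:V\in\mathcal V\}$. For $z\ne0$, write $\omega(x)=\|Dz\|/\|z\|$ and $\varphi(x)=\arctan(t/\|z\|)$.

**Lemma 3.6.** *These data satisfy (A1)–(A5), with $\Gamma=\{0\}$ and $\lambda_n\equiv\lambda_0$. Moreover:*

(a) *The family $\mathcal V$ contains the zero map, the map $x\mapsto(\|z\|,0)$, and the maps*
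$$V_{i,\theta}x=\big(0,\ (1-\theta)(1-\kappa_i)z^{(i)}\xi_i+\theta z^{(i)}\xi_0\big),\qquad W_{i,\theta,v}x=\big(0,\ -\theta z+(1-\theta)\langle x,v\rangle\xi_i\big).$$
*Here $i\ge1$, $\theta\in[0,1]$, and $v$ is a unit vector orthogonal to $(0,\xi_i)$.*

(b) *Let Steps 1 and 2 take $x=(t,z)$ to $w$. If $z=0$, then $w=x$. Otherwise put $\omega=\omega(x)$ and $\delta=\varphi(w)-\varphi(x)$. Then $w=(t',\sigma z)$ with $t'\ge t$ and $1-\nu\omega\le\sigma\le1$, and*
$$\|w\|\ge(1-\omega\min\{\omega,\delta\})\|x\|,\qquad\delta\ge0,\qquad\delta\ge\nu\omega/4\ \text{ if }\varphi(x)\le\pi/4.$$

*Proof.* Condition (A1) is clear. Put $g_1(x)=g(x)t$ and $g_2(x)=g(x)\|z\|$. Both are bounded by $\|Dz\|$, and both are $3$-Lipschitz by the product rule along segments.

Let $x_j\rightharpoonup x$. Then $t_j\to t$, $\|Dz_j\|\to\|Dz\|$ and $\liminf\|z_j\|\ge\|z\|$. Hence $\limsup g_1(x_j)\le g_1(x)$ and $\liminf g_2(x_j)\ge g_2(x)$, which proves (A2).

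Next, $f(x,x'')-f(x,x')-f(x',x'')$ equals
$$\frac{\nu}{\lambda_0}\Big[(g_1(x)-g_1(x'))(\|z''\|-\|z'\|)-(g_2(x)-g_2(x'))(t''-t')\Big].$$
So (A3) holds with $c_1=c_2=\mu/(2\lambda_0)$, and $\lambda_n\equiv\lambda_0$.

If $f(x,x')\ge0$, then $t\|z'\|-t'\|z\|\ge0$, because $g(x)=0$ only when $z=0$. This gives (A4). Clearly $0\in\mathrm{EP}(f,C)$.

The mapping $T$ is nonexpansive with bounded values, and $T0=\{0\}$. By (3.7), every bounded sequence with $\operatorname{dist}(x_j,Tx_j)\to0$ is weakly null. Thus $F(T)=\{0\}$ and (A5) holds.

(a) The listed maps are nonexpansive. Put $\varepsilon=\|x-Vx\|$. For $(\|z\|,0)$ we have $\|z\|\le\varepsilon$ and $t\le2\varepsilon$. For $V_{i,\theta}$ we have $\max\{\theta,\kappa_i\}|z^{(i)}|\le\varepsilon$, hence $|z^{(0)}|\le2\varepsilon$, and all other coordinates are at most $\varepsilon$ in modulus. For $W_{i,\theta,v}$, the component of $x$ orthogonal to $(0,\xi_i)$ has norm at most $\varepsilon$, and hence $|z^{(i)}|\le2\varepsilon$.

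(b) Each proximal step increases $t$ and shrinks $z$ radially. The amounts are $\nu g_2$ and $\nu g_1$, evaluated at $x$ in Step 1 and at the resulting point $y$ in Step 2. Both shrinkages are at most $\nu\omega\|z\|$.

Write $\bar x=(t,\|z\|)\in\mathbb R^2$ and $J(a,b)=(b,-a)$. Then $\bar y=\bar x+\nu g(x)J\bar x$, and
$$\bar w=\bar x+\nu g(y)J\bar y=(1-\nu^2g(x)g(y))\,\bar x+\nu g(y)J\bar x.$$
Therefore $\delta\ge\arctan(\nu g(y))\ge\nu g(y)/2$ and $\|w\|\ge(1-\nu^2g(x)g(y))\|x\|$. Since $g=\omega\cos\varphi$ and $\varphi(y)\le\varphi(x)+1/6$, the assertions follow. ∎

**Theorem 3.7.** *Fix $(\alpha_n)\subset[0,1)$, $(\beta_n)\subset[0,1]$, $\lambda_0>0$ and $\mu\in(0,1)$. The following are equivalent.*

(a) *For every Hadamard space $X$, all $C,f,T$ satisfying (A1)–(A5) with $\Gamma\ne\emptyset$, all $u,x_0\in X$ and every choice of the points $h_n$, Algorithm 3.1 converges strongly to $P_\Gamma u$.*

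(b) *Conditions (C1), (C2) and (C3) hold.*

*Proof of (b)⇒(a).* Put $\psi(x)=d(u,p)-d(u,x)$. Then $b_n\le2d(u,p)\max\{\psi(x_{n+1}),0\}$. By Lemma 3.4, it suffices to fix $\varepsilon>0$ and show that
$$B=\{m:\psi(x_{m+1})>\varepsilon\}$$
is negligible.

*Step 1: a loss that is bounded on windows.* Let $X_0$ be the closed convex hull of the points $x_n$. It is separable, so we may choose a sequence $(v_i)_{i\ge1}$ dense in $(\Gamma\cap X_0)\cup\{p\}$. Define
$$\Lambda_n=r_n^2+\gamma_ne_n^2+\sum_i2^{-i}\,\frac{d(x_n,v_i)-d(x_{n+1},v_i)+\alpha_nd(u,v_i)}{1+d(u,v_i)}.$$
Every term is nonnegative by (3.2). By (3.5) and telescoping, $\Lambda(I)\le M(1+\alpha(I))$.

Conditions (C1) and (C2) imply $\sum\gamma_n=\infty$. Partition $\mathbb N$ into consecutive blocks with $\gamma$-mass in $[1,5/4]$. Let $N(m)$ be the union of the block containing $m$ and its two neighbours. By Lemma 3.5, $\alpha(N(m))\to0$.

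Call $m$ *$\eta$-quiet* if $\Lambda(N(m))\le\eta$. For any window, only boundedly many blocks meeting $I_j$ contain indices that are not $\eta$-quiet. Hence these indices form a negligible set. If $m$ is $\eta$-quiet, the Cauchy–Schwarz inequality gives
$$\sum_{k\in N(m),\ k\text{ not full}}\beta_ke_k\le2\big(\gamma(N(m))\,\eta\big)^{1/2}\le4\sqrt\eta.\tag{3.8}$$

*Step 2: lower bounds on $e_k$.* There are $\delta,\eta>0$ such that the following hold for all large $m$ and $k$.

(α) If $r_k\le\delta$ and $\psi(x_{k+1})\ge\varepsilon/2$, then $e_k>\delta$.

(β) If $m\in B$ is $\eta$-quiet, $m<k\in N(m)$, and no index strictly between $m$ and $k$ is full, then $e_k>\delta$.

If (α) failed for every $\delta$, then $r_k,e_k\to0$ along a subsequence with $\psi(x_{k+1})\ge\varepsilon/2$. By (3.3) and Lemma 3.3, a further subsequence of $(x_{k+1})$ would $\Delta$-converge to a point of $\Gamma$. This contradicts Lemma 2.1.

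If (β) failed for all $\delta,\eta$, there would be a sequence of such pairs $(m,k)$ with $m\to\infty$, $\Lambda(N(m))\to0$ and $e_k\to0$. Passing to a subsequence, $(x_{m+1})$ $\Delta$-converges to some $q\in\mathrm{EP}(f,C)$, and $(x_k)$ $\Delta$-converges to some $q'\in\Gamma\cap X_0$.

By (3.1), (3.3) and (3.8), $d(x_k,q)\le d(x_{m+1},q)+o(1)$. The last part of $\Lambda$ shows that $d(x_{m+1},v)-d(x_k,v)\to0$ for each $v=v_i$, and by density for $v=q'$. Hence
$$\limsup d(x_{m+1},q')=\limsup d(x_k,q')\le\limsup d(x_k,q)\le\limsup d(x_{m+1},q).$$
Uniqueness of asymptotic centres gives $q=q'\in\Gamma$. Lemma 2.1 now contradicts $m\in B$.

We decrease $\eta$ so that $\eta<\delta^2$ and $4\sqrt\eta<\varepsilon/8$.

*Step 3: each large $\eta$-quiet $m\in B$ belongs to a cheap visit.* On $N(m)$ we have $r_k\le\delta$. Also, $e_k>\delta$ cannot hold on a whole block of $N(m)$, since $\eta<\delta^2$. By (β), the first full index $n>m$ therefore lies in $N(m)$, and $e_k>\delta$ for $m<k\le n$.

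Similarly, (α) shows that there is a largest $l\le m$ in $N(m)$ such that $l$ is full or $\psi(x_l)<\varepsilon/2$. For $l\le k\le m$ we have $\psi(x_{k+1})\ge\varepsilon/2$, so $e_k>\delta$. Thus $(l,m,n)$ is a visit, and $\gamma[l,n]\le\delta^{-2}\Lambda[l,n]$.

If $l$ is full, then $1-\beta_l\le2\gamma_l$. If $l$ is not full, then (3.3) and (3.8) give
$$\frac\varepsilon2\le d(x_l,x_{m+1})\le2\sum_{k=l}^mr_k+\frac\varepsilon4,\qquad\text{so}\qquad\sum_{k=l}^mr_k^2\ge\frac{\varepsilon^2}{64(m-l+1)}.\tag{3.9}$$
In both cases the cost is at most $M\Lambda[l,n]$.

*Step 4: conclusion.* Fix a window, and let $B_j$ be the set of $\eta$-quiet elements of $B\cap I_j$. Group these elements according to the next full index. In each group, take the least $m$ and its visit from Step 3.

The intervals $[m,n-1]$ cover $B_j$. The intervals $[l,n]$ overlap only at endpoints and lie in $\bigcup_{m\in I_j}N(m)$, whose $\alpha$-mass is bounded. Their total cost is therefore at most some $M$ independent of $j$. For every $c>0$,
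$$\alpha(B_j)\le\alpha(E_c\cap I_j)+cM.$$
By (C3), $\alpha(B_j)\to0$. Hence $B$ is negligible.

*Proof of (a)⇒(b).* Take $X=C=\mathbb R$, $f=0$, $T$ the identity and $x_0\ne u$. Then $|x_n-u|=|x_0-u|\prod_{k<n}(1-\alpha_k)$, so (C1) holds.

Next take $X=C=\mathbb C$, $f=0$, $u=x_0=1$ and $Tz=\{e^{i\pi/4}z,e^{-i\pi/4}z\}$. Here $\Gamma=\{0\}$. Choose the rotations so that $h_n$, and hence $s_n$ and $x_{n+1}$, stay in the sector $|\arg z|\le\pi/4$. Since $|s_n|\ge(1-\gamma_n)|x_n|$,
$$|x_{n+1}|\ge(1-\alpha_n-\gamma_n)|x_n|+\alpha_n/\sqrt2.$$
Summing over a window and using $x_n\to0$ proves (C2).

Suppose that some $E_c$ is not negligible. Then there are infinitely many full indices. Call the interval between two consecutive full indices, including its endpoints, a *run*. In each run containing a visit with $\mathrm{gain}>c\cdot\mathrm{cost}$, choose such a visit with the least $m$.

Keep only the even-numbered or only the odd-numbered runs. We obtain disjoint runs $[k_i,n_i]$, $i\ge1$, containing visits $(l_i,m_i,n_i)$, such that
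$$E=\bigcup_i[m_i,n_i-1]$$
is not negligible. By Lemma 3.5 the gains tend to zero, and hence so do the costs. After dropping finitely many runs, $\mathrm{cost}_i\le1/4$ and $n_i\ge2$.

Use the problem of Lemma 3.6 with $\kappa_i=2^{-n_i}$ for $i\ge1$ and $x_0=(0,\xi_1)$. Write $x_j=(t_j,z_j)$. We shall choose $h_j$ and numbers $0\le\rho_j\le\|x_j\|$ such that
$$\rho_{j+1}\ge(1-\alpha_j-2^{1-j}-\varepsilon_j)\rho_j+c_0\alpha_j\mathbf 1_E(j),\qquad c_0=\sin(\nu/12).\tag{3.10}$$
Here $\varepsilon_j\ge0$ vanishes outside the chosen runs, and its sum over the $i$th run is at most $M\,\mathrm{cost}_i$.

This will finish the proof. Indeed, $\mathrm{cost}_i<\mathrm{gain}_i/c$, so the sums of $\varepsilon_j$ are bounded on every window. If $x_j\to0$, summing (3.10) over windows shows that $E$ is negligible, a contradiction.

We describe the choices up to the end of the $i$th visit, omitting the subscript $i$ from $k,l,m,n$. Initially, and after the preceding visit, $z_j$ is a positive multiple of $\xi_i$.

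*Waiting.* Until the entry described below, take $h_j=V_{i,0}w_j$. Put $\rho_j=z_j^{(i)}$ up to and including the first entry index. The direction of $z_j$ is unchanged, and $\omega(x_j)=\kappa_i\le2^{-j}$. Lemma 3.6(b) gives (3.10) with $\varepsilon_j=0$.

*Entry, Case 1: $l$ is full.* At step $l$, use the map $(t,z)\mapsto(\|z\|,0)$. For $l<j<n$, take $h_j=0$. Put $\rho_j=t_j$ for $l<j\le n$. Steps 1 and 2 do not decrease the first coordinate. Thus (3.10) holds for $l\le j<n$, with $\varepsilon_l=1-\beta_l$ and $\varepsilon_j=\beta_j$ for $l<j<n$. These numbers are at most $2\gamma_j$. Also $\|w_n\|\ge\rho_n$.

*Entry, Case 2: $l$ is not full.* Replace $l$ by a minimizer of
$$\beta[l,m]+\frac1{m-l+1}\qquad\text{over }k<l\le m,$$
and put $L=m-l+1$. The minimum is at most $2\,\mathrm{cost}_i$. Hence $L\ge2$ and $1/L+\beta[l,n-1]\le4\,\mathrm{cost}_i$.

Let $l'<l$ be the largest index with $\beta[l',l-1]\ge1/(2L)$. Since $k$ is full, $l'\ge k$. Moreover $l-l'\le L$. This is clear if $l-L\le k$. Otherwise it follows by comparing the minimizer $l$ with $l-L$.

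For $l'\le j<l$, take $h_j=V_{i,\theta_j}w_j$. Here $\theta_j=1$ for $j>l'$, and $\theta_{l'}\in(0,1]$ is chosen so that
$$\sum_{j=l'}^{l-1}\theta_j\beta_j=\frac1{2L}.$$
For $l\le j<n$, take $h_j=0$. Put $\rho_j=\|x_j\|$ for $l'<j\le n$.

The vector $z_j$ stays in the span of $\xi_0$ and $\xi_i$. The ratio $z_j^{(0)}/z_j^{(i)}$ is zero at $j=l'$. At each step $l'\le j<l$ it increases by an amount between $\theta_j\beta_j$ and $2\theta_j\beta_j$, and afterwards it is constant. Since $\kappa_i\le1/L$,
$$\omega(x_j)\le\frac2L\quad(l'\le j\le n),\qquad\omega(x_j)\ge\frac1{3L}\quad(l\le j\le n).$$

From $x_l$ to $w_n$, no part of the iteration decreases the angle $\varphi$. By Lemma 3.6(b), each of the $L$ steps in $[l,m]$ increases it by at least $\nu/(12L)$ as long as it is at most $\pi/4$. Thus $\varphi(s_j)\ge\nu/12$ for $m\le j<n$. Taking the component of $x_{j+1}$ along $s_j$ gives
$$\|x_{j+1}\|\ge(1-\alpha_j)\|s_j\|+c_0\alpha_j\mathbf 1_E(j)\qquad(l'<j<n).$$

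It remains to add up the relative losses.

* At step $l'$, the coordinate $z^{(i)}$ gives (3.10) with $\varepsilon_{l'}=1/(2L)$.
* For $l'<j<n$, we have $\langle h_j,w_j\rangle\ge0$, so $\|s_j\|\ge(1-\beta_j)\|w_j\|$. These losses total at most $1/(2L)+\beta[l,n-1]$.
* By Lemma 3.6(b), the relative losses from $\|x_j\|$ to $\|w_j\|$ total at most $L(2/L)^2$ for $l'<j<l$. For $l\le j\le n$ they total at most $(2/L)(\pi/2)$, because the angle increments sum to at most $\pi/2$.

All three contributions are at most $M\,\mathrm{cost}_i$.

*Exit.* In both cases, take $h_n=W_{i+1,\theta,v}w_n$ with $\theta=(1-\beta_n)/\beta_n$ and $v=w_n/\|w_n\|$. The $\ell^2$-component of $s_n$ is then exactly
$$(2\beta_n-1)\|w_n\|\,\xi_{i+1}.$$
Since $2\beta_n-1\ge1-4\gamma_n$, inequality (3.10) holds at $j=n$ with $\rho_{n+1}=z_{n+1}^{(i+1)}$ and an additional loss of $4\gamma_n$. The next waiting phase can now begin. ∎

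We call a pair of sequences satisfying Theorem 3.7 *admissible*.

**Corollary 3.8.**

(i) *If $\liminf\beta_n>0$, the pair is admissible if and only if (C1) holds and, for every $c>0$, the set $S_c=\{n:\alpha_n>c(1-\beta_n\beta_{n+1})\}$ is negligible.*

(ii) *If $\limsup\beta_n<1$, the pair is admissible if and only if (C1) and (C2) hold.*

(iii) *For arbitrary $(\beta_n)$, the conditions (C1) and $\alpha_n=o(\gamma_n+\gamma_{n+1})$ imply admissibility.*

*Proof.* (i) Suppose the pair is admissible. Since $\alpha_n\to0$, both $n$ and $n+1$ are full for large $n\in S_c$. The visit $(n,n,n+1)$ costs at most $3(1-\beta_n\beta_{n+1})$, so $n\in E_{c/3}$.

Conversely, suppose every $S_c$ is negligible, so that $\alpha_n\to0$. If eventually $\beta_n\ge b>0$, then
$$\gamma_n+\gamma_{n+1}\ge b(1-\beta_n\beta_{n+1}).$$
Thus $\alpha(I_j)\le\alpha(S_c\cap I_j)+(c/b)(2\gamma(I_j)+1)$, which proves (C2). A late visit with $n\ge m+2$ costs at least $b(n-m)/4$, while its gain is $o(n-m)$. Hence $E_c\setminus S_{cb}$ is finite, and (C3) holds.

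(ii) The costs of late visits are bounded below, because $n$ is full and $\limsup\beta_n<1$. By Lemma 3.5, every $E_c$ is finite under (C2).

(iii) Summation gives $\alpha[m,n-1]\le o(1)\,\gamma[m,n]$ as $m\to\infty$. This implies (C2) and makes every $E_c$ finite. ∎

**Remark 3.9.** (a) For the problems with $f=0$ and $C=X$, Theorem 3.7 holds with (C3) restricted to visits whose first index $l$ is full. Indeed, $r_n=0$ rules out (3.9). For necessity, use only Case 1 and replace the bifunction of Lemma 3.6 by zero.

(b) Demiclosedness is used only in the last assertion of Lemma 3.3, and there it can be obtained in two other ways. Let $(w_n)$ $\Delta$-converge to $z$, with $e_n\to0$.

If $Tz$ is compact, a subsequence of nearest points to $h_n$ in $Tz$ converges to some $v$. Alternatively, suppose $h_n$ is selected so that $e_n\ge\theta\sup_{h\in Tw_n}d(w_n,h)$ for a fixed $\theta>0$, and take any $v\in Tz$; compare [17]. In either case $\limsup d(w_n,v)\le\limsup d(w_n,z)$ along that subsequence, so $z=v\in Tz$.

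We now turn to single-valued nonexpansive mappings, which automatically satisfy (A5). The upper Banach density of $E\subset\mathbb N$ is $\lim_N\sup_m|E\cap[m,m+N-1]|/N$. Consider the conditions:

* **(D)** Every set of upper Banach density zero is negligible.
* **(R)** $\sum_{n\in I_j}\alpha_n\zeta^n\to0$ for every $\zeta\in\mathbb C$ with $|\zeta|=1$, $\zeta\ne1$, and every window with $\sup_j\gamma(I_j)<\infty$.

Condition (R) is modelled on the criterion of Blum and Eisenberg [3] for linear ergodic averages. The passage to invariant measures below follows the idea of Furstenberg's correspondence principle [11].

**Theorem 3.10.** *Assume $\liminf\beta_n>0$ and (D). Statement (a) of Theorem 3.7, restricted to single-valued $T$, holds if and only if (C1) and (R) hold.*

*Proof.* The identity map shows that (C1) is necessary. For (R), take $X=C=\mathbb C$, $f=0$, $u=1$ and $Tz=\bar\zeta z$. Then
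$$|\zeta^nx_{n+1}-\zeta^{n-1}x_n-\alpha_n\zeta^n|\le(\alpha_n+2(1-\beta_n))|x_n|.$$
Eventually $1-\beta_n\le M\gamma_n$. Summing over a window with bounded $\gamma$-mass and using $x_n\to0$ gives (R).

Conversely, assume (C1) and (R). Then $\alpha_n\to0$.

*Step 1: limit laws.* Let $X_0$ be a separable closed convex $T$-invariant set containing $u$, $p$ and all $x_n$. Put $\Phi_n=d^2(x_n,\cdot)|_{X_0}$. These functions are uniformly Lipschitz on bounded sets, so their pointwise closure $\mathcal K$ is compact and metrizable.

Each $\Phi\in\mathcal K$ has a unique minimizer $c(\Phi)$, namely the asymptotic centre of any sequence of iterates defining it. By (2.1),
$$\Phi(v)\ge\min\Phi+d^2(v,c(\Phi)).\tag{3.11}$$
Thus $\min\Phi$ and $c(\Phi)$ are Borel functions of the values $\Phi(v_i)$, for any sequence $(v_i)$ whose closure contains $c(\Phi)$. Indeed, $\min\Phi=\inf_i\Phi(v_i)$, and $c(\Phi)$ is the limit as $s\to\infty$ of the first $v_i$ with $\Phi(v_i)<\min\Phi+1/s$.

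A *limit law* is a weak limit of distributions of $(\Phi_n,\Phi_{n+1})$, where the random index $n$ is chosen in one of two ways:

* uniformly on intervals whose lengths and left endpoints tend to infinity;
* with probability proportional to $\alpha_n$ on $I_j$, for a window with $\inf_j\alpha(I_j)>0$.

We speak of uniform and weighted limit laws, respectively.

Put $\sigma_n=r_n+(1-\beta_n)e_n+\alpha_n$. Then $d(x_{n+1},Tx_n)\le M\sigma_n$. By (3.5) and $\alpha_n\to0$, $\sigma_n\to0$ in probability in both cases. Each point $(\Phi,\Phi')$ in the support of a limit law is therefore a limit along indices with $\sigma_n\to0$. Lemma 3.3 gives $c(\Phi)\in\mathrm{EP}(f,C)$, and nonexpansiveness gives $\Phi'(Tv)\le\Phi(v)$. By (3.11),
$$\min\Phi'+d^2(Tc(\Phi),c(\Phi'))\le\min\Phi.$$
This has the following consequence.

(∗) If $(c(\Phi),\min\Phi)$ and $(c(\Phi'),\min\Phi')$ have the same distribution, then $c(\Phi')=Tc(\Phi)$ almost surely. The distribution of $c(\Phi')$ is then a $T$-invariant probability measure on $\mathrm{EP}(f,C)\cap X_0$.

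Let $Y$ be the closure of the union of the supports of all $T$-invariant probability measures on $\mathrm{EP}(f,C)\cap X_0$. It contains $p$. Choose a dense sequence $(v_i)$ in $Y$ from these supports.

*Step 2: $c(\Phi),c(\Phi')\in Y$ almost surely under every limit law.* A uniform limit law has equal marginals, so (∗) applies to it.

Let $Z\subset\{\Phi:c(\Phi)\notin Y\}$ be compact. Let $Z_s$ be its closed $1/s$-neighbourhood, and put $H_s=\{n:\Phi_n\in Z_s\}$. The upper Banach densities of the decreasing sets $H_s$ tend to zero. Otherwise, a diagonal choice of intervals would give a uniform limit law whose first marginal charges $Z$.

Suppose a marginal of a weighted limit law gives $Z$ mass greater than $\delta>0$. Put $H_s'=H_s\cup(H_s-1)$. We can choose $j_s\to\infty$ with $\alpha(H_s'\cap I_{j_s})\ge\delta\,\alpha(I_{j_s})$. The set $\bigcup_s(H_s'\cap I_{j_s})$ is not negligible. It has upper Banach density zero, since all but finitely many of its elements lie in any given $H_s'$. This contradicts (D). Inner regularity proves the claim.

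*Step 3: $(\Phi(v_i))_i$ and $(\Phi'(v_i))_i$ have the same distribution under a weighted limit law.* For $|\zeta|=1$, let $\mathcal A_\zeta$ consist of the bounded complex sequences $(A_n)$ for which
$$\sum_{n\in I_j}\big(|A_{n+1}-\zeta A_n|+|1-\zeta|\gamma_n|A_n|\big)$$
is bounded on every window. Then $\mathcal A_\zeta\mathcal A_{\zeta'}\subset\mathcal A_{\zeta\zeta'}$. Let $\mathcal A$ be the uniform closure of their linear span, which is an algebra. We claim that on every window
$$\sum_{n\in I_j}\alpha_n(A_{n+1}-A_n)\to0\qquad(A\in\mathcal A).\tag{3.12}$$

It suffices to consider $A\in\mathcal A_\zeta$. Since $\alpha_n\to0$, we have $\sum_{I_j}\alpha_n(A_{n+1}-\zeta A_n)\to0$. It remains to prove $\sum_{I_j}\alpha_nA_n\to0$ when $\zeta\ne1$.

Given $\eta>0$, split $I_j$ into boundedly many intervals $J$ on each of which $\zeta^{-n}A_n$ varies by at most $\eta$. If $|A_n|\le\eta$ somewhere on $J$, the contribution of $J$ has modulus at most $2\eta\alpha(J)$. Otherwise $\gamma(J)\le M/\eta$, and (R) bounds the contribution by $\eta\alpha(J)+o(1)$. This proves (3.12).

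Fix $v=v_i$, and let $K\subset\mathrm{EP}(f,C)$ be the compact group given by Lemma 2.4. For $t\in K$, convexity and (3.1) show that
$$R_n(t)=M\alpha_n+\beta_n\Phi_n(T^{-1}t)+(1-\beta_n)\Phi_n(t)-\Phi_{n+1}(t)\ge0,$$
where the inverse is taken on $K$. Integrating against Haar measure and telescoping, we see that the sums of $\int R_n$ are bounded on windows.

Let $\chi$ be a character of $K$, with $\chi(Tt)=\zeta\chi(t)$, and put $A_n=\int\Phi_n\chi$. Then the sums of
$$|A_{n+1}-(1-\beta_n+\beta_n\zeta)A_n|$$
are bounded on windows. If $\zeta\ne1$, the estimate $|1-\beta_n+\beta_n\zeta|\le1-\gamma_n|1-\zeta|^2/2$ and telescoping also bound the sums of $\gamma_n|A_n|$. Since $1-\beta_n\le M\gamma_n$, we obtain $A\in\mathcal A_\zeta$ in all cases.

The functions $\Phi_n$ are uniformly bounded and equicontinuous on $K$. Approximate a continuous probability density concentrated near $v$ by trigonometric polynomials. This shows that $(\Phi_n(v))_n\in\mathcal A$. By (3.12), all joint moments of the bounded variables $\Phi(v_i)$ agree with those of $\Phi'(v_i)$. Hence their distributions agree.

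*Step 4: conclusion.* By Steps 1–3, assertion (∗) applies to every weighted limit law. Let $\pi$ be the distribution of $c(\Phi')$, and let $q$ be its barycentre. Then $q\in\mathrm{EP}(f,C)$. Invariance gives $\int d^2(Tq,\cdot)\,d\pi\le\int d^2(q,\cdot)\,d\pi$, so $Tq=q$. By (3.11) and Lemma 2.3,
$$\mathbb E\,\Phi'(u)\ge\int d^2(u,\cdot)\,d\pi\ge d^2(u,q)\ge d^2(u,p).$$
Every window has, within any subsequence, a further subsequence along which either $\alpha(I_j)\to0$ or a weighted limit law exists. Hence $\limsup_j\sum_{I_j}\alpha_nb_n\le0$, and Lemma 3.4 applies. ∎

## 4 Examples

**Example 4.1.** Let $\alpha_n=1/(n+2)$. The choice $\beta_n=1-\alpha_n$ satisfies (1.3) but violates (C2). The method then fails for the two-valued map of the plane used in the proof of Theorem 3.7. On the other hand, both $\beta_n=\log(n+2)/(n+2)$ and $\beta_n=1-\log(n+2)/(n+2)$ are admissible, by Corollary 3.8(iii).

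**Example 4.2.** If demiclosedness is deleted from (A5), no parameters are admissible. We may assume (C1). In $\ell^2$, take $f=0$, $u=\xi_0$ and $v_k=(\xi_0+\xi_k)/\sqrt2$. Let $Tx$ be the closure of
$$\{(1-1/k)\langle x,v_k\rangle v_k:k\ge1\}.$$
Then $T$ is nonexpansive and $F(T)=T0=\{0\}$.

Take disjoint intervals $I_j$ with $1\le\alpha(I_j)\le2$, and use the branch $k=|I_j|$ throughout $I_j$. The numbers $t_n=\langle x_n,v_k\rangle$ satisfy
$$t_{n+1}=\alpha_n/\sqrt2+(1-\alpha_n)(1-\beta_n/k)t_n.$$
Summation over $I_j$ rules out $x_n\to0$.

**Example 4.3.** Divide the indices into consecutive blocks. On the $k$th block, let $\beta_n$ take the values $\frac12,0,\dots,0,1$, with $k$ zeros. Let $\alpha_n=1/(k+1)$ at the last zero and $\alpha_n=0$ elsewhere. Then (C1) and (C2) hold.

A visit in the $k$th block starting at a full index costs at least $1/4$ and gains at most $1/(k+1)$. By Remark 3.9(a), the method converges whenever $f=0$ and $C=X$.

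However, the visit formed by the first zero, the last zero and the end of the block costs $1/k$ and gains $1/(k+1)$. So (C3) fails, and the method fails for a suitable pseudomonotone bifunction.

**Example 4.4.** Let $\beta_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Wittmann's and Xu's conditions each imply $\sum_{I_j}|\alpha_{n+1}-\alpha_n|\to0$ on every window. Summation by parts then gives (R). If $E$ has at most $\varepsilon N$ points in every interval of length $N$, then
$$\alpha(E\cap I_j)\le\varepsilon\alpha(I_j)+N\sum_{I_j}|\alpha_{n+1}-\alpha_n|+N\max_{I_j}\alpha_n.$$
This gives (D).

Theorem 3.10 also applies to $\alpha_n=(2+\sin n^2)/(n+4)$, which satisfies neither classical condition. Here (D) follows by comparison with $1/(n+4)$. Condition (R) follows from Weyl's equidistribution theorem and summation by parts.

**Example 4.5.** Conditions (C1) and (R) alone do not ensure convergence for single-valued mappings, even when $f=0$ and $\beta_n=1$. We combine a random additive set in the style of Erdős and Rényi [9] with a cone over a graph; compare Kondo [16].

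Choose independent integers $q_k$, $k\ge1$, uniformly from $[k^6,(k+1)^6)$. The probability that $q_k=q_a+q_b-q_c$ for some $a,b,c<k$ is at most $1/(6k^2)$. Thus, with positive probability, $S=\{q_k\}$ is a Sidon set: equal sums of two elements have the same summands.

Almost surely,
$$\sum_{k\le N}\zeta^{q_k}=o(N)\qquad\text{for every }|\zeta|=1,\ \zeta\ne1.\tag{4.1}$$
Indeed, $\mathbb E\zeta^{q_k}\to0$ for each such $\zeta$. Hoeffding's inequality shows that the centred sum exceeds $N^{3/4}$ in modulus with probability at most $4e^{-\sqrt N/4}$. Its derivative in $\arg\zeta$ is $O(N^7)$. A net of $N^7$ points and the Borel–Cantelli lemma therefore give (4.1) simultaneously for all $\zeta\ne1$.

Fix a set $S$ with both properties. Put $\alpha_{q_k}=1/(k+1)$, and $\alpha_n=0$ for $n\notin S$. Condition (C1) holds, and (R) follows from (4.1) by summation by parts.

Form the bipartite graph with vertices $u_i,v_i$, $i\in\mathbb Z$, in which $u_i$ is joined to $v_t$ when $t-i-1\in S$. Give each edge length $\pi/3$. The graph is connected, since (4.1) prevents $S$ from lying in a single residue class. The Sidon property excludes cycles of length four. Every cycle thus has length at least $2\pi$, so the graph is a complete CAT(1) space. By Berestovskii's theorem [5, II.3.14], its Euclidean cone $X$ is a Hadamard space.

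The shift of indices induces an isometry $T$ of $X$ whose only fixed point is the apex $o$. Take $C=X$. Let $u$ be the point at radius $1$ over $u_0$, and let $z_n$ be the point at radius $1/2$ over $v_n$. Then $Tz_n=z_{n+1}$, and $d^2(u,z_{n+1})=3/4$ for $n\in S$. By (2.1),
$$d^2(x_{n+1},z_{n+1})\le d^2(x_n,z_n)+\alpha_n\Big(\frac34-(1-\alpha_n)d^2(u,Tx_n)\Big).$$
If $x_n\to o$, the bracket tends to $-1/4$. This is impossible because $\sum\alpha_n=\infty$.

## 5 Conclusion

Under (A1)–(A5), conditions (C1)–(C3) describe exactly the control sequences for which Algorithm 3.1 always converges strongly to the nearest common solution. For single-valued mappings with $\liminf\beta_n>0$ and (D), the exact conditions are (C1) and (R).

Two questions are not settled here. Our proof that (C3) is necessary uses a mapping with noncompact values, so for compact-valued mappings we have shown only that (C1)–(C3) are sufficient. For single-valued mappings without (D), Example 4.5 shows that (C1) and (R) are insufficient, but we do not give an exact criterion.

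## References

1. Aremu, K.O., Jolaoso, L.O., Oyewole, O.K.: A self-adaptive extragradient method for fixed-point and pseudomonotone equilibrium problems in Hadamard spaces. Fixed Point Theory Algorithms Sci. Eng. (2023)
2. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter (2014)
3. Blum, J., Eisenberg, B.: Generalized summing sequences and the mean ergodic theorem. Proc. Am. Math. Soc. **42**, 423–429 (1974)
4. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
5. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999)
6. Després, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563
7. Dinis, B., Pinto, P.: Strong convergence for the alternating Halpern–Mann iteration in CAT(0) spaces. arXiv:2112.14525
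8. Dumitru, N., Leuştean, L.: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798
9. Erdős, P., Rényi, A.: Additive properties of random sequences of positive integers. Acta Arith. **6**, 83–110 (1960)
10. Fan, J., Tan, B., Li, S.: An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds. arXiv:2005.10444
11. Furstenberg, H.: Recurrence in Ergodic Theory and Combinatorial Number Theory. Princeton University Press (1981)
12. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
13. Iusem, A.N., Mohebbi, V.: Convergence analysis of the extragradient method for equilibrium problems in Hadamard spaces. Comput. Appl. Math. **39** (2020)
14. Kanzow, C., Shehu, Y.: Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces. Comput. Optim. Appl. **67**, 595–620 (2017)
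15. Khatibzadeh, H., Mohebbi, V.: Approximating solutions of equilibrium problems in Hadamard spaces. Miskolc Math. Notes **20**, 281–297 (2019)
16. Kondo, T.: CAT(0) spaces and expanders. Math. Z. **271**, 343–355 (2012)
17. Panyanak, B.: Endpoints of multivalued nonexpansive mappings in geodesic spaces. Fixed Point Theory Appl. **2015**, 147 (2015)
18. Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, 471781 (2010)
19. Sturm, K.-T.: Probability measures on metric spaces of nonpositive curvature. Contemp. Math. **338**, 357–390 (2003)
20. Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99–106 (2007)
21. Suzuki, T.: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
22. Tran, D.Q., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
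23. Walters, P.: An Introduction to Ergodic Theory. Springer (1982)
24. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
25. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
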